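\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A short proof of feedback stabilization\\ for a sterile insect technique model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agbo Bidi proved that a nonnegative backstepping feedback makes extinction globally exponentially stable for a six-compartment model of the sterile insect technique (SIT), provided that the targeted ratio of sterile to wild males brings the offspring number below one. We give a short proof of this theorem, with the same feedback, hypotheses and class of solutions, and with a decay rate at least as large. The main observation is that the shortage of sterile males decays on its own, and that its decay compensates for all fertile matings in excess of the target. The resulting estimate allows for errors in the release rate. Stabilization with estimated states follows at once, under the original conditions: infinite environmental capacity and an observer gain satisfying a linear matrix inequality.
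\end{abstract}

\noindent\textbf{Keywords:} sterile insect technique; feedback stabilization; Lyapunov stability; positive systems; Filippov solutions; observer

\section{Introduction}

The sterile insect technique suppresses an insect population through releases of males whose matings produce no offspring. A feedback law adjusts these releases to the current population, so that they fade out as it disappears. Such laws have been constructed by backstepping in \cite{AAC,AB24,CR}, and by comparison arguments in \cite{AB25,Bl,BCDV}.

This paper concerns the main theorem of Agbo Bidi \cite[Theorem 3.1]{AB24}, on the model of \cite{ADL,EY}. Let $M$ and $M_s$ be the densities of wild and sterile males, and let $\theta$ be a target for $M_s/M$ at which the offspring number is below one. Under the standing assumptions \eqref{standing}, the theorem says that an explicit feedback $\max(0,G)$ makes extinction globally exponentially stable, with an explicit rate $c_p$. The only proof that we know is that of \cite{AB24}, which follows Agbo Bidi, Almeida and Coron \cite{AAC}. It adds the penalty $(\theta M-M_s)^2/(\theta M+M_s)$ to a weighted sum of the five wild compartments, with weights that must match the gain of the feedback. It then treats three regimes, given by the signs of $G$ and $\theta M-M_s$. Finally, it makes a second Lyapunov computation, with two subcases and its own decay constant, on the set $M=M_s=0$ where the system is discontinuous.

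Our proof penalizes only the \emph{shortage} of sterile males, through
\[
D=\frac{(\theta M-M_s)_+^2}{\theta M+M_s},\qquad r_+:=\max(0,r).
\]
The closed loop then becomes a cascade. Let $J$ measure the fertile matings in excess of the target, let $\ell$ be a suitable linear form in the three reproductive compartments, and let $S$ measure the other three. We show that
\begin{equation}\label{cascade}
\dot D\le-\lambda D-kJ,\qquad \dot\ell\le-\mu\ell+\eta_1J,\qquad \dot S\le-\lambda S+C_0\ell,
\end{equation}
with positive constants and $\lambda<\mu$. A weighted sum of these inequalities gives the theorem. The first one uses only $\max(0,G)\ge G$, the second does not involve the feedback, and the third is a crude upper bound. No discussion of the sign of $G$ is needed, the value of the gain is irrelevant, and the second Lyapunov computation disappears.

Several ingredients come from earlier work. The two-sided penalty and the formula for its derivative are from \cite{AAC,AB24}. The implications in Lemma~\ref{lem:sing} occur in \cite{AB24} within the analysis of the set $M=M_s=0$. That only a lower bound on $M_s/M$ matters is the principle of \cite{Bl,BCDV}, and Bliman \cite[Theorem 3]{Bl} uses the positive part of $\theta-M_s/M$. These two works and \cite{AB25} treat other feedback laws, on models without young females, by bringing $M_s/M$ above a threshold. The feedback of \cite{AB24} need not do so (Remark~\ref{rem:ratio}). Obtaining $\ell$ from a left Perron eigenvector is a classical device for positive systems.

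Section~\ref{sec:model} recalls the model, and Section~\ref{sec:feedback} proves the main theorem, for finite and infinite capacity together. Sections~\ref{sec:obs} and~\ref{sec:out} recall the observer and deduce the output feedback theorem \cite[Theorem 5.1]{AB24}.

\section{Mosquito population dynamics}\label{sec:model}

The state is $X=(E,M,Y,F,U,M_s)^T\in\cN:=[0,+\infty)^6$. Its components are the densities of the aquatic stage, wild males, young females, females mated with wild males, females mated with sterile males, and sterile males. With release rate $u\ge0$ and $\kappa=M/(M+M_s)$, the model is
\begin{equation}\label{model}
\begin{aligned}
\dot E&=\beta_EF(1-E/K)-aE, &\qquad \dot M&=(1-\nu)\nu_EE-\delta_MM,\\
\dot Y&=\nu\nu_EE-(\Delta\eta\,\kappa+\eta_2+\delta_Y)Y, & \dot U&=\eta_2(1-\kappa)Y-\delta_UU,\\
\dot F&=\eta_1\kappa Y-\delta_FF, & \dot M_s&=u-\delta_sM_s,
\end{aligned}
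\end{equation}
where $a:=\nu_E+\delta_E$ and $\Delta\eta:=\eta_1-\eta_2$. The rates of oviposition $\beta_E$, hatching $\nu_E$, mating $\eta_1,\eta_2$ and death $\delta_E,\dots,\delta_s$ are positive. The proportion of females is $\nu\in(0,1)$ and the environmental capacity is $K\in(0,+\infty]$. As in \cite{AB24}, we assume throughout that
\begin{equation}\label{standing}
\Delta\eta\ge0,\qquad \delta_s\ge\delta_M,\qquad
\cR_0:=\frac{\Gamma}{\eta_1+\delta_Y}>1,\quad\text{where }\ \Gamma:=\frac{\eta_1\beta_E\nu\nu_E}{a\delta_F}.
\end{equation}

A \emph{trajectory} is a locally Lipschitz map $X:[0,T)\to\cN$ that satisfies \eqref{model} for almost every $t$, with some $u(t)\ge0$ and some $\kappa(t)\in[0,1]$ equal to $M/(M+M_s)$ whenever $M+M_s>0$.

Closed-loop solutions are understood in the sense of Filippov, as in \cite{AAC,AB24}: almost everywhere, $\dot X$ lies in the closed convex hull of the essential limit values of the vector field at $X$, taken within $\cN$. The right-hand side of \eqref{model} is affine in $(\kappa,u)$, and our feedback laws are locally bounded, and continuous where $M+M_s>0$. So a Filippov solution is a trajectory, with $u$ given by the feedback whenever $M+M_s>0$.\footnote{Solutions exist from every initial state. Extend the Filippov set-valued map by composing it with the projection onto $\cN$. The extension is upper semicontinuous with nonempty compact convex values, so solutions exist and can be continued as long as they stay bounded \cite[\S7]{Fi}. They remain in $\cN$, since a negative component would have a nonnegative derivative. The estimates below then show that maximal solutions are defined on $[0,+\infty)$.}

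All computations along a trajectory are made at times $t>0$ where \eqref{model} holds and the locally Lipschitz functions involved are differentiable, hence almost everywhere. We use Fermat's rule: \emph{a nonnegative function that vanishes at such a time has zero derivative there.}

\begin{lemma}\label{lem:sing}
Along a trajectory, $\kappa Y=0$ and $u=0$ at almost every time at which $M=M_s=0$.
\end{lemma}
\begin{proof}
By Fermat's rule and \eqref{model}, $M=0\Rightarrow E=0\Rightarrow F=0\Rightarrow\kappa Y=0$, and $M_s=0\Rightarrow u=0$.
\end{proof}

Since $\kappa$ enters \eqref{model} only through $\kappa Y$, we may take $\kappa=0$ when $M=M_s=0$. We do so in Section~\ref{sec:feedback}.

\section{Global stabilization by a feedback law}\label{sec:feedback}

Fix $\theta>0$. When $M_s=\theta M$, the proportion of wild males, the exit rate from $Y$ and the offspring number are
\[
\kappa_\theta:=\frac1{1+\theta},\qquad b:=\Delta\eta\,\kappa_\theta+\eta_2+\delta_Y,\qquad
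\cR=\cR(\theta):=\frac{\Gamma\kappa_\theta}{b}.
\]
If $\cR<1$, there is a unique $\mu\in(0,\min\{a,b,\delta_F\})$ such that
\begin{equation}\label{mu}
\Big(1-\frac\mu a\Big)\Big(1-\frac\mu b\Big)\Big(1-\frac\mu{\delta_F}\Big)=\cR,
\end{equation}
because the left-hand side decreases from $1$ to $0$ on this interval. This is the decay rate of the linearized cycle $E\to Y\to F\to E$ at $\kappa=\kappa_\theta$. The corresponding left eigenvector provides the weights of $\ell$ in the definitions
\[
p:=\frac{(a-\mu)(\delta_F-\mu)}{\beta_E\nu\nu_E},\qquad
\ell:=\frac{\delta_F-\mu}{\beta_E}E+pY+F,\qquad J:=(\kappa-\kappa_\theta)_+Y.
\]

\begin{proposition}\label{prop}
Assume that $\cR<1$. Along every trajectory, almost everywhere,
\begin{equation}\label{ell}
\dot\ell\le-\mu\ell+\eta_1J.
\end{equation}
\end{proposition}
\begin{proof}
Equation \eqref{mu} reads $p(b-\mu)=\eta_1\kappa_\theta$. Together with $\dot E\le\beta_EF-aE$ and \eqref{model}, it gives
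\[
\dot\ell\le-\mu\ell+(\eta_1-p\Delta\eta)(\kappa-\kappa_\theta)Y.
\]
By \eqref{standing}, $0<p<\eta_1/\Gamma<1$, so that $0\le\eta_1-p\Delta\eta\le\eta_1$.
\end{proof}

We now recall the feedback and the constants of \cite[(3.16)--(3.22)]{AB24}, in our notation. Let $\alpha>0$ and
\[
\phi:=\frac{(2+\cR)\Gamma-3\cR\Delta\eta}{(1-\cR)(1+\theta)}-\frac{\cR\Gamma}{(1+\theta)^2}.
\]
Write $m:=\theta M$ and $s:=M_s$, and regard $\dot m=\theta(1-\nu)\nu_EE-\delta_Mm$ as a function of the state. The feedback is $\bu(X):=\max(0,G(X))$, where $G:=0$ if $m=s=0$, and otherwise
\begin{equation}\label{G}
G:=gY+h\dot m+\frac{m-s}{\alpha}+\delta_ss,\qquad
g:=\frac{\phi\,(m+s)^2}{\alpha(M+s)(3m+s)},\qquad h:=\frac{m+3s}{3m+s}.
\end{equation}
The rate obtained in \cite{AB24} is $c_p:=\min\{c,1/\alpha,q\}$, where
\begin{align*}
c&:=\min\Big\{\frac{\nu a(1-\cR)}{1+2\cR},\ \frac{b(1-\cR)}{3}\cdot\frac{1+\theta(1-\cR)}{1+\theta},\ \frac{\delta_F(1-\cR)}{2+\cR},\ \delta_M,\ \delta_U\Big\},\\
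q&:=\eta_2+\delta_Y-\frac{(1-\cR)\Gamma}{3(1+\theta)}.
\end{align*}
(The number $q$ is written there as $Q/(3(1+\theta)\delta_Fa)$.) The following statement contains Theorems 3.1 and 3.2 of \cite{AB24}.

\begin{theorem}\label{main}
Assume \eqref{standing} and $\cR<1$, and let $K\in(0,+\infty]$ and $\alpha>0$. Let $\lambda=c_p$ or, more generally, let
\begin{equation}\label{lambda}
0<\lambda<\mu,\qquad \lambda\le\min\{\delta_M,\delta_U,1/\alpha\}.
\end{equation}
There is $C>0$ such that every Filippov solution in $\cN$ of \eqref{model} with the feedback $\bu$ satisfies
\[
\norm{X(t)}\le Ce^{-\lambda t}\norm{X(0)},\qquad t\ge0.
\]
More generally, every trajectory satisfies, with the release error $w:=u-\bu(X)$,
\begin{equation}\label{iss}
\norm{X(t)}\le Ce^{-\lambda t}\Big(\norm{X(0)}+\int_0^te^{\lambda\tau}|w(\tau)|\,d\tau\Big).
\end{equation}
\end{theorem}

The formulas for $\phi$ and $c_p$ are used only in the next lemma.

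\begin{lemma}\label{lem:const}
If \eqref{standing} holds and $\cR<1$, then $\phi>0$, and $\lambda=c_p$ satisfies \eqref{lambda}.
\end{lemma}
\begin{proof}
By \eqref{standing}, $\Delta\eta<\Gamma$. So the first term of $\phi$ exceeds $2\Gamma/(1+\theta)$, and $\phi>0$. Also $(1-\cR)\Gamma<\Gamma-\cR\Delta\eta=\cR(1+\theta)(\eta_2+\delta_Y)$, so $q>0$ and $c_p>0$. The first three entries of $c$ give $c<\min\{a,b,\delta_F\}$ and
\[
\Big(1-\frac ca\Big)\Big(1-\frac cb\Big)\Big(1-\frac c{\delta_F}\Big)>
\frac{3\cR}{1+2\cR}\cdot\frac{2+\cR}{3}\cdot\frac{1+2\cR}{2+\cR}=\cR.
\]
Hence $c_p\le c<\mu$. The last inequality in \eqref{lambda} holds by definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{lem:sing}, $w=0$ almost everywhere along a closed-loop solution, so it suffices to prove \eqref{iss}. Put $k:=(1+\theta)\phi/\alpha>0$, and note that $0\le g\le k$ and $0\le h\le3$.

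\smallskip\noindent\emph{The shortage of sterile males.}
Let $D:=(m-s)_+^2/(m+s)$, with $D:=0$ if $m=s=0$. This is a Lipschitz function of $(m,s)$, and $0\le D\le m$. We claim that
\begin{equation}\label{D}
\dot D\le-\lambda D-kJ+3|w|.
\end{equation}
If $m\le s$, then $D=J=0$, and $\dot D=0$ by Fermat's rule. If $m>s$, differentiating and using $u\ge G+w$ gives
\[
\dot D=\rho\,(h\dot m-\dot s)\le-\rho\Big(\frac{m-s}{\alpha}+gY+w\Big),\qquad
\rho:=\frac{(m-s)(3m+s)}{(m+s)^2}\in(0,3].
\]
Here $\rho(m-s)\ge D$, and $\rho gY=kJ$ because $\kappa-\kappa_\theta=\frac{m-s}{(1+\theta)(M+s)}$. This proves \eqref{D}.

\smallskip\noindent\emph{The other compartments.}
Let $N:=\max(m,s)$. If $s\le m$, Fermat's rule applied to $N-m$ gives $\dot N=\dot m\le\theta\nu_EE-\lambda N$. If $s>m$, then $1\le h\le3$, so $h\dot m\le3\theta\nu_EE-\lambda m$. Since also $(m-s)/\alpha\le\lambda(m-s)$ and $\lambda\le\delta_s$,
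\[
\dot N=\dot s=\max\Big(-\delta_ss,\ gY+h\dot m+\frac{m-s}\alpha\Big)+w\le-\lambda N+kY+3\theta\nu_EE+|w|.
\]
Moreover $\dot U\le\eta_2Y-\lambda U$. As $\ell$ has positive weights, there is a constant $C_0>0$ such that $S:=N+U$ satisfies
\begin{equation}\label{S}
\dot S\le-\lambda S+C_0\ell+|w|.
\end{equation}

\smallskip\noindent\emph{Summation.}
By \eqref{ell}, \eqref{D} and \eqref{S}, there is a constant $C_1$ such that
\[
W:=\ell+\frac{\eta_1}{k}D+\frac{\mu-\lambda}{C_0}S
\qquad\text{satisfies}\qquad \dot W\le-\lambda W+C_1|w|.
\]
On $\cN$, the function $W$ lies between two positive multiples of $\norm X$. Multiplying by $e^{\lambda t}$ and integrating gives \eqref{iss}.
\end{proof}

\begin{remark}
The proof applies to any gain $\phi>0$, and $C$ does not depend on $K$. No rate above $\min\{\delta_M,\delta_U,1/\alpha\}$ is possible. Indeed, solutions with $E=Y=F=0$ satisfy $\dot M=-\delta_MM$ and $\dot U=-\delta_UU$, and also $\dot M_s=-\min\{\delta_s,1/\alpha\}M_s$ if $M=0$. So Theorem~\ref{main} gives the best rate whenever $\min\{\delta_M,\delta_U,1/\alpha\}<\mu$. This holds for the parameters of \cite[Section 3.1]{AB24}, where $1/\alpha=1/90$ and $\mu\approx0.020$.
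\end{remark}

\begin{remark}\label{rem:ratio}
The ratio $M_s/M$ need not approach $\theta$. If $\alpha\delta_M\ge3$, $E=Y=F=M_s=0$ and $M>0$, then $G=(1/\alpha-\delta_M/3)m\le0$, and $M_s$ stays equal to zero. Inequality \eqref{D} replaces a pointwise bound on this ratio by an integral bound on the excess matings: in closed loop, $k\int_0^\infty e^{\lambda t}J\,dt\le D(0)$.
\end{remark}

\section{Observer design for the SIT model}\label{sec:obs}

Now let $K=+\infty$, and suppose that only $y=\cC X:=(M,M_s)^T$ is measured. System \eqref{model} reads $\dot X=\cA(\kappa)X+Bu$, where $B=(0,0,0,0,0,1)^T$ and the matrix $\cA(\kappa)$ is affine in $\kappa$. The observer of \cite[Section 4]{AB24}, based on \cite{ZBB}, is
\begin{equation}\label{obs}
\dot{\hat X}=\cA(\kappa)\hat X+Bu-L(\cC\hat X-y),\qquad \hat X\in\RR^6,
\end{equation}
with $\kappa$ computed from $y$. The gain $L$ is assumed to satisfy, for some $P=P^T>0$ and $\xi>0$,
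\begin{equation}\label{lmi}
(\cA(\kappa)-L\cC)^TP+P(\cA(\kappa)-L\cC)\le-\xi P\qquad\text{for }\kappa=0\text{ and }\kappa=1.
\end{equation}
By convexity, \eqref{lmi} then holds for all $\kappa\in[0,1]$.

The pair \eqref{model}, \eqref{obs} is affine in $(\kappa,u)$. Its Filippov solutions therefore satisfy both equations with the same $\kappa(t)\in[0,1]$ and the same $u(t)$. Thus $z:=\hat X-X$ solves $\dot z=(\cA(\kappa)-L\cC)z$, so $\frac{d}{dt}(z^TPz)\le-\xi z^TPz$ and, for a constant $C_2$,
\begin{equation}\label{err}
\norm{z(t)}\le C_2e^{-\xi t/2}\norm{z(0)}.
\end{equation}

\begin{remark}
The matrix inequalities of \cite[Theorem 4.1]{AB24} have $-\xi I$ in place of $-\xi P$. They imply \eqref{lmi} with $\xi/\norm P$ in place of $\xi$, and with the same $\xi$ if $P\le I$. Some normalization is needed to express a rate through $\xi$, because those inequalities are unchanged when $P$ and $\xi$ are scaled together with $L$ fixed. The rate in \cite[Theorem 5.1]{AB24} is derived from $\frac{d}{dt}(z^TPz)\le-\xi z^TPz$, which is the normalization \eqref{lmi}.
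\end{remark}

\section{Dynamic output feedback}\label{sec:out}

The feedback $\bu$ depends only on $E$, $Y$ and $y$. Let $\hat\bu(\hat X,y)$ be obtained from it by replacing $E$ and $Y$ with $\hat E$ and $\hat Y$. We recover \cite[Theorem 5.1]{AB24}, whose rate is $c_e=\min\{c_p,\xi/4\}$.

\begin{theorem}\label{out}
Assume \eqref{standing}, $\cR<1$, $K=+\infty$ and \eqref{lmi}. Let $\lambda$ satisfy \eqref{lambda} and $\lambda<\xi/2$, for instance $\lambda=c_e$. There is $C>0$ such that every Filippov solution in $\cN\times\RR^6$ of \eqref{model}, \eqref{obs} with the feedback $\hat\bu$ satisfies
\[
\norm{(X(t),\hat X(t))}\le Ce^{-\lambda t}\norm{(X(0),\hat X(0))},\qquad t\ge0.
\]
\end{theorem}
\begin{proof}
The component $X$ is a trajectory. Where $M+M_s>0$, formula \eqref{G} and the bounds on $g$ and $h$ give
\[
|w|=|\hat\bu(\hat X,y)-\bu(X)|\le k|\hat Y-Y|+3\theta\nu_E|\hat E-E|.
\]
At almost every other time, $w=0$ by Lemma~\ref{lem:sing}. By \eqref{err} and $\lambda<\xi/2$, the integral in \eqref{iss} is at most a constant times $\norm{z(0)}$. This gives the bound for $X$, and \eqref{err} then gives it for $\hat X=X+z$.
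\end{proof}

\section{Conclusion}

Under \eqref{standing} and $\cR(\theta)<1$, the stabilization theorem of \cite{AB24} reduces to the three scalar inequalities \eqref{cascade}. They appear once the shortage of sterile males is separated from their surplus, which cannot help the wild population and only has to be shown to decay. The same inequalities allow for an error in the release rate. For infinite capacity and an observer gain satisfying \eqref{lmi}, output feedback therefore needs no further Lyapunov analysis.

\end{document}
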